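# How hard is it to compare rankings under an imprecise Plackett–Luce model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an imprecise Plackett–Luce model, one ranking dominates another if it is more probable for every admissible strength vector, and undominated rankings are called maximal. We study the cost of a single comparison and of a single maximality test. When only the order of the strengths is known, the input of a comparison is just two permutations. We prove that deciding dominance is nevertheless complete for the universal theory of the reals, and that the lower probability ratio of two rankings has no fully polynomial approximation scheme unless P = NP. When the strengths are described by probability intervals with positive rational bounds, we give such a scheme, based on bipartite matching. For intervals encoded in binary, we then prove that deciding maximality exactly is coNP-hard, although E-admissibility can be checked in quadratic time.

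## 1. Introduction

The Plackett–Luce model [12, 14] is one of the standard distributions on rankings. It has one strength per label, and its most probable ranking is obtained by sorting the strengths. When they are poorly known, Adam, Van Camp, Destercke and Quost [2] propose to retain a set of strength vectors and to predict a set of rankings. A robust Bayesian way of estimating such models is given in [4].

Two decision rules are considered in [2]. E-admissibility keeps the rankings that are most probable for some admissible vector. Maximality keeps those that no single competitor beats for all admissible vectors. Adam et al. characterise dominance between rankings that differ by a swap of two labels, and deduce an outer approximation of the maximal set. For interval-valued strengths, they also give an exact quadratic test of E-admissibility. They give no corresponding test for maximality, and point to the factorial number of rankings to be compared.

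This leaves a more basic question: *can one compare even two given rankings?* The question arises whenever a choice must be made among a few candidate predictions, and it makes sense without any numerical data. Chatterjee, Diaconis and Kim [6, Proposition 2.2] observe that, for ordered strengths, probabilities are monotone in the weak Bruhat order. The swap rule of [2] extends this to the strong Bruhat order. To our knowledge, the complexity of neither the full dominance relation nor maximality has been determined. Related hardness results, on products of linear functions [13] and on nonnegativity of polynomials [5, 15], allow the reduction to choose coefficients or constraints. A pair of permutations offers neither.

Section 2 recalls the model. Section 3.1 shows that, when only the order of the strengths is known, comparing two rankings is as hard as deciding an arbitrary universal statement about real polynomials. Section 3.2 treats probability intervals. There, a comparison can be approximated efficiently, but the E-admissibility test of [2] has no exact polynomial-time counterpart for maximality unless P = NP. Proofs are given in Appendix A.

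## 2. The imprecise Plackett–Luce model

We identify the labels with $1,\dots,n$ and write rankings **from worst to best**, so that $i_1$ is ranked last in $\langle i_1,\dots,i_n\rangle$. For a vector $v$ of positive strengths, let $v(A)=\sum_{i\in A}v_i$.

Given rankings $\tau$ and $\sigma$, let $A_p$ be the set of the $p$ worst labels of $\tau$, and $B_q$ the set of the $q$ worst labels of $\sigma$. We call $v(A_p)$ and $v(B_q)$ *tail sums*. The Plackett–Luce probability of $\tau$ is $P_v(\tau)=\prod_i v_i/\prod_{p=1}^n v(A_p)$, and therefore

$$R(v):=\frac{P_v(\sigma)}{P_v(\tau)}=\frac{\prod_{p=1}^n v(A_p)}{\prod_{q=1}^n v(B_q)}.\tag{1}$$

This ratio does not change when $v$ is rescaled.

An imprecise model is a nonempty subset $\Theta$ of the interior $\operatorname{int}(\Sigma)$ of the probability simplex. We say that $\sigma$ *dominates* $\tau$, and write $\sigma\succ\tau$, if $R(v)>1$ for all $v\in\Theta$. A ranking is *maximal* if it is not dominated. The *lower ratio* is $\underline R=\inf_{v\in\Theta}R(v)$.

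We will use the *swap rule* of [2]: if $\tau$ ranks $i$ below $j$, although $v_i>v_j$ throughout $\Theta$, then exchanging these labels gives a ranking that dominates $\tau$. Indeed, the exchange decreases some tail sums and increases none.

## 3. Dominance and maximality

### 3.1. Ordinal case

Assume first that we know only the order of the strengths:

$$\Theta=\Theta_n:=\{v\in\operatorname{int}(\Sigma):v_1<\dots<v_n\}.$$

The only maximal ranking is $\langle1,\dots,n\rangle$, and the swap rule generates the strong Bruhat order. However, swaps do not account for all comparisons.

**Example 1.** For $\sigma=\langle1,4,3,2\rangle$, $\tau=\langle4,1,2,3\rangle$ and $v\in\Theta_4$,

$$R(v)=\frac{v_4}{v_1}\cdot\frac{v_1+v_2+v_4}{v_1+v_3+v_4}>\frac{v_4}{v_1}\cdot\frac{v_2}{v_3}>1.$$

Thus $\sigma\succ\tau$. Since $v(B_3)>v(A_3)$, no sequence of improving swaps leads from $\tau$ to $\sigma$. ♦

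One might hope to complete the swap rule with further combinatorial rules. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. The class $\forall\mathbb R$ consists of their complements, and contains coNP [15].

**Proposition 1.** *Given two rankings $\sigma,\tau$ of $n$ labels, deciding whether $\sigma\succ\tau$ under $\Theta_n$ is $\forall\mathbb R$-complete. So is deciding whether $P_v(\sigma)\ge P_v(\tau)$ for all $0<v_1\le\dots\le v_n$.*

Unless NP = coNP, there is therefore no system of efficiently checkable rules that derives every true dominance, and no false one, by a polynomial-size derivation.

The proof arranges that the worst case occurs when the strengths are constant on certain groups of labels. The gaps between groups then behave as free nonnegative variables. Suitable combinations of adjacent swaps multiply $R$ by a factor that is at least one, with equality exactly when the gaps satisfy a prescribed equation. A last, much weaker factor brings $R$ below one if the equations have a nonzero solution.

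The same construction limits what numerical methods can achieve.

**Proposition 2.** *Under $\Theta_n$, the following hold.*

*(a) It is NP-hard to distinguish pairs with $\underline R\le1-n^{-19}$ from pairs with $\sigma\succ\tau$.*

*(b) For every $k\ge1$, there are rankings of $n\le\operatorname{poly}(k)$ labels with $1-2^{1-2^k}\le\underline R<1$. For these rankings, if $v\in\Theta_n$ is rational and $R(v)<1$, any common denominator of its coordinates has at least $(2^k-1)/n$ bits.*

By (a), $\underline R$ cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, unless P = NP. Part (b) needs no complexity assumption.

### 3.2. Interval-valued case

We now assume, as in [2, Section 3.2], that

$$\Theta=\prod_{i=1}^n[\underline v_i,\overline v_i]\cap\Sigma\ne\emptyset,$$

where the bounds are rational, encoded in binary, and satisfy $0<\underline v_i\le\overline v_i<1$. The intervals are *coherent* if each bound is attained in $\Theta$.

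#### 3.2.1. Comparing two rankings

To make (1) small, we want small tail sums for $\tau$ and large ones for $\sigma$. Call $v(A_p)\le s$ an *upper constraint* and $v(B_q)\ge t$ a *lower constraint*. We say that these two constraints *conflict* if

$$t-s>\overline v(B_q\setminus A_p)-\underline v(A_p\setminus B_q).\tag{2}$$

With $A_0=B_0=\emptyset$, the four *trivial constraints* are

$$v(A_0)\le0,\qquad v(A_n)\le1,\qquad v(B_0)\ge0,\qquad v(B_n)\ge1.$$

**Proposition 3.** *Take finitely many upper and lower constraints with $1\le p,q\le n$, together with the trivial constraints. They have a common solution in $\Theta$ if and only if no two of them conflict.*

The jointly satisfiable families are thus the independent sets of a bipartite graph. If the thresholds form a geometric grid, the number of constraints satisfied by $v$ measures $-\log R(v)$. This suggests the following algorithm. Encoding variables by thresholds is a classical device for two-variable inequalities [8].

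**Algorithm 1** (approximate lower ratio, for rational $0<\varepsilon\le1$).

1. Set $\theta=1+\varepsilon/(4n)$, and let $J$ be the least integer with $\theta^{-J}\le\min_i\underline v_i$.
2. Create one vertex for each constraint $v(A_p)\le\theta^{-j}$ and $v(B_q)\ge\theta^{-j}$, where $1\le p,q\le n$ and $0\le j\le J$.
3. Delete the vertices that conflict with a trivial constraint. Join the remaining conflicting pairs by edges.
4. Find a maximum independent set by bipartite matching.
5. By linear programming, return a vector $\hat v\in\Theta$ satisfying this set.

**Proposition 4.** *Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, and $\underline R\le R(\hat v)\le(1+\varepsilon)\underline R$.*

The algorithm refutes dominance if $R(\hat v)\le1$, and proves it if $R(\hat v)>1+\varepsilon$. In the remaining case, $\underline R$ is within a factor $1+\varepsilon$ of one.

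#### 3.2.2. Checking maximality

Testing maximality also requires finding a competitor. Because the strengths sum to one, swaps that are individually inconclusive may be conclusive together.

**Example 2.** Let $v_1\in[0.19,0.27]$, $v_2=0.2$, $v_3\in[0.25,0.33]$ and $v_4=0.28$. The swap rule cannot improve $\tau=\langle1,2,3,4\rangle$. Yet $\sigma=\langle2,1,4,3\rangle$ dominates it, since

$$R(v)=\frac{v_1}{0.2}\cdot\frac{0.72}{v_1+0.48}\ge\frac{342}{335}.\qquad ♦$$

With many such pairs of labels, choosing which ones to swap is already a hard problem.

**Proposition 5.** *Given coherent rational probability intervals, encoded in binary, and a ranking $\tau$, deciding whether $\tau$ is maximal is coNP-hard. This holds even if, apart from one group of labels with the same precise strength, each interval meets at most one other.*

## 4. Conclusions and perspectives

The cost of cautious inference depends strongly on the form of the information. Under ordinal information, the maximal set is trivial, but a single comparison is $\forall\mathbb R$-complete. Under intervals, comparisons have a fully polynomial approximation scheme and E-admissibility is easy, but exact maximality is coNP-hard.

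Two questions remain for intervals. Proposition 4 does not settle the complexity of exact dominance. Also, the proof of Proposition 5 uses exponentially small margins, so it does not exclude an efficient approximate test of maximality.

## Appendix A. Proofs

### A.1. Building rankings with a prescribed ratio

Let

$$\Omega=\Big\{d\in\mathbb R_{\ge0}^m:\sum_{a=1}^m(m+1-a)d_a<1\Big\}\subseteq[0,1]^m.$$

A *step at time $T$* is a function $(T+\ell(d))/(T+\ell'(d))$ such that:

- $T$ is a positive multiple of $1600$;
- $\ell$ and $\ell'$ are linear forms with integer coefficients in $[-400,400]$;
- $\ell-\ell'=\pm d_a$ for some $a$.

The reciprocal of a step is a step at the same time.

**Lemma 1.** *Let $F$ be a nonempty product of steps with distinct times, the largest being $T_{\max}$. In time polynomial in $m$ and $T_{\max}$, one can construct rankings $\sigma,\tau$ of $n\ge T_{\max}$ labels such that, under $\Theta_n$:*

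*(a) $\underline R\le F(d)$ for every $d\in\Omega$;*

*(b) for every $v\in\Theta_n$, there is $d\in\Omega$ with $R(v)>F(d)$.*

*Proof.* The relations $d_a=x_a-x_{a-1}$ identify $\Omega$ with the vectors $0<x_0\le\dots\le x_m$ of sum one. For $\ell=\sum_a\ell_ad_a$, we have

$$T+\ell(d)=p\cdot x,\qquad p_a=T+\ell_a-\ell_{a+1},\qquad \ell_0=\ell_{m+1}=0.$$

A step at time $T$ therefore equals $(p\cdot x)/(p'\cdot x)$, where $p,p'$ are integer vectors in $[T-800,T+800]^{m+1}$. Their difference has one entry $1$, one entry $-1$, and zeros elsewhere.

We build two words $W,W'$ on the alphabet $\{0,\dots,m\}$, treating the steps in increasing order of time. For each step, first append identical letters to both words until their letter counts equal the coordinatewise minimum of $p$ and $p'$. This is possible because successive times differ by at least $1600$. Then append the two letters at which $p,p'$ differ, in opposite orders, so that the counts of $W$ pass through $p$ and those of $W'$ through $p'$. The counts now agree again.

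Give letter $a$ the weight $x_a$. By construction, the product of the prefix weights of $W$, divided by that of $W'$, is $F(d)$. The common length $n$ is at least $T_{\max}$, and every letter occurs more than once.

Divide the labels into consecutive groups $G_0<\dots<G_m$, where $|G_a|$ is the number of occurrences of $a$ in either word. Obtain $\tau$ from $W$ by replacing the occurrences of $a$ with the labels of $G_a$ in **decreasing** order. Obtain $\sigma$ from $W'$ using **increasing** order.

If every label of $G_a$ has strength $x_a$, then $R=F(d)$. After normalisation, this positive vector is a limit of vectors in $\Theta_n$, which proves (a).

For (b), let $x_a$ be the average strength in $G_a$, and rescale $v$ so that these averages sum to one. The $j$ strongest labels of $G_a$ have total strength at least $jx_a$, and the $j$ weakest have total strength at most $jx_a$. Replacing strengths by their group averages thus increases no tail sum of $\tau$ and decreases no tail sum of $\sigma$. It strictly increases the first tail sum of $\sigma$. Hence $R(v)>F(d)$. ∎

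For a positive multiple $N$ of $1600$, put $\psi_N(z)=16z/(3+8z/N)$. An *$N$-elementary equation* is an equation $e(d)=0$, in distinct variables, of one of the forms

$$e=\epsilon_0d_a+\epsilon_1d_b/5+\epsilon_2d_c/25\quad(\epsilon_i\in\{-1,0,1\}),\qquad\text{or}\qquad e=d_b-\psi_N(d_a).$$

**Lemma 2.** *For each $N$-elementary equation, there is an explicit product $H$ of steps with distinct times in $\{N,2N,\dots,150N\}$ such that, on $[0,1]^m$,*

$$0<H\le1-\big(e/(16N)\big)^2,$$

*and $H=1$ whenever $e=0$. For a linear equation, $H=1-e^2/N^2$.*

*Proof.* Writing $u=T+\ell'$ and $f=\pm d_a$, we can *split* a step at time $T$ into factors at times $2T,6T,3T$:

$$\frac{u+f}{u}=\frac{2u+f}{2u}\cdot\frac{6u+4f}{6u+3f}\cdot\frac{3u+3f}{3u+2f}.$$

In the linear case, adding the three terms of $e$ successively writes $1+e/N$ as a telescoping product of steps at times $N,5N,25N$, zero terms being omitted. Do the same for $1-e/N$, and split all of its steps. The times are then distinct elements of $\{1,2,3,6\}\cdot\{1,5,25\}\cdot N$. All coefficients have absolute value at most $150$.

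In the other case, let $X=d_a/N$, $Y=d_b/(16N)$ and

$$H=\frac{(1+2X)(1+4Y)\,(1+4X)(1-2Y)}{(1+3X+Y)^2}>0.$$

The products $(1+2X)(1+4Y)$ and $(1+4X)(1-2Y)$ have half-sum $1+3X+Y$. Their half-difference is

$$3Y-X+8XY=(3+8X)\frac{e}{16N}.$$

Therefore

$$H=1-\left(\frac{3+8X}{1+3X+Y}\right)^2\left(\frac e{16N}\right)^2,$$

and the first fraction is at least one. Finally,

$$H=\frac{N+2d_a}{N+3d_a}\cdot\frac{N+4d_a}{N+3d_a}\cdot\frac{4N+d_b}{4N}\cdot\frac{8N-d_b}{8N}\cdot\left(\frac{16N+48d_a}{16N+48d_a+d_b}\right)^2.$$

Split one step at time $N$ and one at time $16N$. The times become $N\cdot\{1,2,3,4,6,8,16,32,48,96\}$, and all coefficients have absolute value at most $288$. ∎

### A.2. Encoding systems of equations

A *system* is a list of equations in nonnegative variables. Each equation is either homogeneous linear, with integer coefficients written in unary, or of the form $s=z^2$. The *defect* of an equation is the absolute difference of its two sides. We write $r(z)$ for the largest defect at the point $z$.

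**Lemma 3.** *Given a system, one of its variables $z_*$, and an integer $K\ge1$ in unary, one can construct in polynomial time rankings of $n>2^{14}$ labels such that, under $\Theta_n$:*

*(a) every solution with all coordinates at most $1/n$ gives $\underline R\le1-z_*^2/n^2$;*

*(b) for any $\eta\ge0$, if $z_*\le\eta+Kr(z)$ throughout the unit cube, then $R>1-\eta$ on $\Theta_n$.*

*Proof.* Let $N_g$ be $1600$ times the $g$th prime above $150$. We rewrite the system in three stages, adding new variables. In each estimate below, the variables lie in $[0,1]$ and $\rho$ bounds the new defects.

*Stage 1.* We obtain squares from fractional linear maps, following an idea used in [1]. Let $\phi(z)=z/(1+z)$, which is $1$-Lipschitz on $\mathbb R_{\ge0}$. Replace $s=z^2$ by

$$z=\phi(a),\qquad b=\phi(z),\qquad a=b+2c,\qquad s=\phi(c).$$

The exact solution is $a=z/(1-z)$, $b=z/(1+z)$, $c=z^2/(1-z^2)$ and $s=z^2$. For an approximate solution, put $y=\phi(a)\le1/2$. We obtain successively

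$$|z-y|\le\rho,\quad |b-\phi(y)|\le2\rho,\quad \Big|c-\frac{y^2}{1-y^2}\Big|\le\frac{3\rho}2,\quad |s-y^2|\le\frac{5\rho}2.$$

Hence $|s-z^2|\le4\rho$.

*Stage 2.* Replace the $g$th equation of the form $z'=\phi(z)$ by

$$8\alpha=3N_gz,\qquad\beta=2N_gz',\qquad\beta=\psi_{N_g}(\alpha).$$

We have $\psi_N(3Nz/8)=2N\phi(z)$, and $\psi_N$ is $16/3$-Lipschitz on $\mathbb R_{\ge0}$. Thus $2N_g|z'-\phi(z)|\le3\rho$.

*Stage 3.* Write each linear equation as an equality of two sums of variables, with repetitions. Introduce variables for the running sums, starting from a variable constrained to equal zero. Replace each addition $s'=s+z$ by

$$s=b/5,\qquad z=c/25,\qquad s'=b/5+c/25,$$

with fresh variables $b,c$. Replace the final equality $s=s'$ by $s=b/5$ and $s'=b/5$, again with $b$ fresh. The old defect is at most the sum of the new defects.

We now have polynomially many variables $d_1,\dots,d_m$, including the original ones, and polynomially many equations. Keep the numbering of the nonlinear equations from Stage 2 and number the linear ones after them. Equation $g$ is then $N_g$-elementary. Let $H_g$ be its function from Lemma 2, and $r'(d)$ the largest new defect.

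The formulas above give a polynomially bounded integer $C$, computable in polynomial time, with two properties. First, $r\le Cr'$ on the unit cube. Second, every original solution with coordinates at most $u\le1/2$ extends to a nonnegative solution with coordinates at most $Cu$.

Let $N_{\max}$ be the largest $N_g$ used. Let $N_*$ be $1600$ times the least prime exceeding $16CKN_{\max}+Cm^2$, and set

$$F=\frac{1-z_*^2/N_*^2}{\prod_gH_g}.$$

Lemma 2 also applies to the numerator, so $F$ is a product of steps. Their times are distinct, since different equations and the numerator use different primes, all larger than the multipliers $1,\dots,150$. All times are polynomially bounded. Lemma 1 gives rankings with $n\ge N_*>2^{14}$.

A solution as in (a) extends to a point of $\Omega$, because $Cm^2/n<1$. At this point $F=1-z_*^2/N_*^2\le1-z_*^2/n^2$, and Lemma 1(a) applies.

For (b), take $d\in\Omega$ and put $\rho=CKr'(d)$, so that $z_*\le\eta+\rho$. By Lemma 2,

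$$0<\prod_gH_g\le1-\left(\frac{r'(d)}{16N_{\max}}\right)^2\le1-\frac{\rho^2}{N_*^2}.$$

Consequently $F\ge(N_*^2-z_*^2)/(N_*^2-\rho^2)$. If $z_*\le\rho$, then $F\ge1$. Otherwise $\rho<z_*\le1$, so $z_*^2-\rho^2\le2\eta$ and $F\ge1-2\eta/(N_*^2-1)\ge1-\eta$. Lemma 1(b) completes the proof. ∎

### A.3. Proofs of Propositions 1 and 2

We use two published results.

- **ETR-INV** [1, Theorem 7]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=1$ have a common solution with all variables in $[1/2,2]$.
- **A lower bound on positive polynomials** [10, Theorem 1]. Suppose that an integer polynomial in $p$ variables, of degree $D$ and coefficient bitsize at most $b$, is positive on $\{X\ge0:\sum X_i\le1\}$. Its minimum there is at least $2^{-(b+1)D^{p+1}}D^{-(p+1)D^{p+1}}$.

We also use repeated squaring, a standard tool in such reductions (see, for instance, [1, 5]). A *chain of length $k$ from $t$* consists of $t_0=t$ and the equations $s_j=t_j^2$, $2t_{j+1}=s_j$ for $0\le j<k$. Its exact solution has $t_k=2(t/2)^{2^k}$. Since $u\mapsto u^2/2$ is $1$-Lipschitz on $[0,1]$, on the unit cube we have, for $k\ge1$,

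$$t_k\le2(t/2)^{2^k}+kr\le2^{1-2^k}t^2+kr.\tag{3}$$

**Proof of Proposition 1.** By (1), both properties are expressed by universal real sentences of polynomial length.

For hardness, take an ETR-INV instance. Introduce nonnegative variables $t,y_i,y_i',y_i''$ and the range equations

$$2y_i=t+y_i',\qquad y_i+y_i''=2t.$$

Homogenise the given equations as $y_i=t$, $y_i+y_j=y_l$ and $y_iy_j=t^2$. Write all these equations as $f_j=0$; each $f_j$ is homogeneous of degree one or two. If $t=0$, the range equations force all variables to vanish. Hence there is a nonzero nonnegative solution exactly when the instance is satisfiable.

Suppose that it is not. Then $\sum_jf_j^2$ is positive on the simplex where the variables sum to one. Eliminate $t$ and apply the bound of [10], with $D\le4$. This gives a polynomially bounded $k\ge1$, computable from the size of the instance alone, such that $\max_j|f_j|\ge2^{1-2^k}$ on that simplex. The sum of the variables is always at least $t$, so homogeneity yields

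$$\max_j|f_j|\ge2^{1-2^k}t^2\quad\text{on the unit cube.}\tag{4}$$

For any instance, we now form a system as follows. Replace $y_iy_j=t^2$ by $w=y_i+y_j$, by equations defining the squares $W,Y_i,Y_j,S$ of $w,y_i,y_j,t$, and by $W=Y_i+Y_j+2S$. On the unit cube, $|w^2-(y_i+y_j)^2|\le3r$, and hence $2|y_iy_j-t^2|\le9r$. Thus $\max_j|f_j|\le5r$. Add a chain of length $k$ from $t$, and apply Lemma 3 with $z_*=t_k$ and $K=k+5$.

If the instance is unsatisfiable, (3) and (4) give $t_k\le Kr$. Lemma 3(b), with $\eta=0$, gives $R>1$ on $\Theta_n$. By continuity, $R\ge1$ for all positive weakly increasing vectors. If the instance is satisfiable, the system has arbitrarily small solutions with $t_k>0$, so $\underline R<1$ by Lemma 3(a). This proves hardness of both problems. ∎

**Proof of Proposition 2.** For (a), we reduce from positive 1-in-3 SAT, which is NP-complete [7]. It asks for a Boolean assignment making exactly one variable true in each of a list of triples. Use the equations $y_i+\bar y_i=t$ and $y_i\bar y_i=0$ for each variable, and $y_i+y_j+y_l=t$ for each triple.

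Suppose that $0<t\le1$ and that all these defects are at most $t^2/128$. Then $\min(y_i,\bar y_i)\le t/\sqrt{128}$, so each $y_i/t$ is within $0.1$ of $0$ or $1$. Rounding gives a satisfying assignment. Thus (4) holds with $k=3$ for unsatisfiable instances. The preceding construction, omitting the term $2S$, then gives $\sigma\succ\tau$.

For a satisfiable instance, take the solution with $t=1/n$. Its coordinates are at most $1/n$, and $t_3=2^{-7}n^{-8}$. Lemma 3(a) gives $\underline R\le1-2^{-14}n^{-18}\le1-n^{-19}$.

For (b), apply Lemma 3 to a chain of length $k$ alone, with $z_*=t_k$ and $K=k$. Part (a) of that lemma gives $\underline R<1$. Part (b) and (3) give $R>1-2^{1-2^k}$ on $\Theta_n$. If $v\in\Theta_n$ has common denominator $\Delta$, then $R(v)$ is a quotient of positive integers at most $\Delta^n$. So $R(v)<1$ implies $R(v)\le1-\Delta^{-n}$, whence $n\log_2\Delta>2^k-1$. ∎

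### A.4. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Necessity follows from

$$v(B_q)-v(A_p)\le\overline v(B_q\setminus A_p)-\underline v(A_p\setminus B_q).$$

For sufficiency, we use Hoffman's circulation theorem [9]. Given lower and upper arc capacities, each lower capacity being at most the upper one, a circulation exists if and only if the following holds: for every set $U$ of nodes, the total lower capacity leaving $U$ is at most the total upper capacity entering $U$.

Let $s_p$ be the smallest upper bound imposed on $v(A_p)$, or $+\infty$ if there is none. Let $t_q$ be the largest lower bound imposed on $v(B_q)$, or $-\infty$ if there is none. In particular, $s_0=t_0=0$. Take nodes $a_1,\dots,a_n,b_1,\dots,b_n$ and $o=a_{n+1}=b_{n+1}$, with the following arcs:

- $a_{p+1}\to a_p$, with capacities $(-\infty,s_p]$, for $1\le p\le n$;
- $b_q\to b_{q+1}$, with capacities $[t_q,+\infty)$, for $1\le q\le n$;
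- $a_p\to b_q$, with capacities $[\underline v_i,\overline v_i]$, when label $i$ is $p$th worst in $\tau$ and $q$th worst in $\sigma$.

In a circulation, let $v_i$ be the flow on the arc of label $i$. The first two kinds of arcs then carry $v(A_p)$ and $v(B_q)$. Thus $v$ satisfies all the constraints, and the trivial ones ensure that $v\in\Theta$.

Hoffman's condition is automatic if an arc of the first kind leaves $U$, or one of the second kind enters $U$. Otherwise, $U$ is either the whole node set or $\{a_1,\dots,a_p,b_1,\dots,b_q\}$ with $0\le p,q\le n$. In the latter case the condition reads

$$t_q+\underline v(A_p\setminus B_q)\le s_p+\overline v(B_q\setminus A_p),$$

which holds because there is no conflict. ∎

**Proof of Proposition 4.** We have $J=O\big(1+n\varepsilon^{-1}\log(1/\min_i\underline v_i)\big)$. The graph and all the thresholds therefore have polynomial size, and each stage takes polynomial time.

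Let $N(v)$ count the grid constraints satisfied by $v$. By Proposition 3, the constraints satisfied by any $v\in\Theta$ form an independent set, and every independent set is satisfied by some $v\in\Theta$. Hence $\hat v$ maximises $N$ on $\Theta$. Since every tail sum lies in $[\theta^{-J},1]$,

$$N(v)=\sum_{p=1}^n\big(\lfloor-\log_\theta v(A_p)\rfloor+1\big)+\sum_{q=1}^n\big(\lfloor J+\log_\theta v(B_q)\rfloor+1\big).$$

It follows that

$$nJ-\log_\theta R(v)\le N(v)\le nJ-\log_\theta R(v)+2n.$$

Thus $R(\hat v)\le\theta^{2n}\underline R\le e^{\varepsilon/2}\underline R\le(1+\varepsilon)\underline R$. ∎

### A.5. Proof of Proposition 5

We reduce from PARTITION, the NP-complete problem of deciding whether positive integers $c_1,\dots,c_q$ admit signs with $\sum\pm c_j=0$ [11]. The intermediate problem is a special half-product minimisation. The general one is NP-hard [3], but here the weights are imposed by the Plackett–Luce formula, so a separate argument is needed.

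Set $m=4q$ and $L=30m^4$. Define

$$\mu_k=(L+k)^{-2}\quad(1\le k\le m+1),\qquad w_k=\frac{\mu_k-\mu_{k+1}}{\mu_1-\mu_2}\quad(1\le k\le m).$$

**Lemma 4.** *One can compute in polynomial time positive rationals $\gamma_1,\dots,\gamma_m,\Gamma$ and a rational $Q^*$ with the following property. The function*

$$Q(\zeta)=\sum_{k=1}^mw_k\Big(\sum_{j\le k}\gamma_j\zeta_j\Big)^2,\qquad\zeta\in\{-1,1\}^m,$$

*satisfies $|Q(\zeta)-Q^*|\ge\Gamma$ for all $\zeta$, and $\min Q<Q^*$ exactly when the PARTITION instance is solvable.*

*Proof.* Put $\epsilon=1/(10m^3)$ and $M=\epsilon^{-1}\sum_jc_j$. Append zeros $c_{q+1},\dots,c_{2q}$, and let $s_j=1+c_j/M\in[1,1+\epsilon]$.

Every signed sum of the $s_j$ is a multiple of $1/M$. Since $\sum_jc_j/M<1$, such a sum vanishes exactly when the signs sum to zero and $\sum\pm c_j=0$. The appended zeros can always balance the signs. A vanishing sum therefore exists exactly when the instance is solvable.

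Set

$$\eta=\frac1{4m^3M^2},\qquad\Gamma=\frac\eta{4M^2},\qquad\gamma_{2j-1}=\frac{s_j}{w_{2j-1}},\qquad\gamma_{2j}=\gamma_{2j-1}-\eta s_j.$$

From $\mu_k-\mu_{k+1}=\int_0^12(L+k+u)^{-3}\,du$, we get $1\ge w_k\ge1-3m/L=1-\epsilon$. As $\eta\le\epsilon$, it follows that $|\gamma_k-1|\le3\epsilon$.

Call $\zeta$ *paired* if $\zeta_{2j}=-\zeta_{2j-1}$ for all $j$. For such a vector, put $Y_j=\sum_{i\le j}s_i\zeta_{2i-1}$. The partial sums in $Q$ at positions $2j-1$ and $2j$ are $\eta Y_{j-1}+\gamma_{2j-1}\zeta_{2j-1}$ and $\eta Y_j$. Let

$$Q_0=\sum_jw_{2j-1}\gamma_{2j-1}^2-\eta\sum_js_j^2,\qquad Q^*=Q_0+2\Gamma.$$

Use $2\sum_js_j\zeta_{2j-1}Y_{j-1}=Y_{2q}^2-\sum_js_j^2$ and $|Y_j|\le m$ to obtain

$$0\le Q(\zeta)-Q_0-\eta Y_{2q}^2\le\eta^2m^3=\Gamma.$$

Thus $Q\le Q^*-\Gamma$ if $Y_{2q}=0$, and $Q\ge Q^*+2\Gamma$ otherwise.

It remains to exclude unpaired vectors. Let $Q^\circ(\zeta)=\sum_k(\sum_{j\le k}\zeta_j)^2$. The bounds on $w_k$ and $\gamma_k$ give $|Q-Q^\circ|\le8m^3\epsilon<1$. For paired vectors $Q^\circ=m/2$, so $Q_0\le m/2+1$. For an unpaired vector, each odd position contributes at least $1$ to $Q^\circ$, and some even position contributes at least $4$. Hence $Q\ge m/2+3\ge Q^*+\Gamma$. ∎

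**Proof of Proposition 5.** Write $\mu=\mu_{m+1}$. For $\xi\in\{0,1\}^m$, define

$$y_i(\xi_i)=\gamma_i\Big(1-\frac\mu{\mu_i}-\xi_i\Big),\qquad\kappa_i=\mu\gamma_i\Big(1-\frac\mu{\mu_i}\Big).$$

Then $y_i(1)<0<y_i(0)$, and for both values of $\xi_i$,

$$(\xi_i\mu_i-\mu)\,y_i(\xi_i)=-\kappa_i.\tag{5}$$

Let

$$E(\xi)=\sum_{i=1}^m\kappa_i(\xi_i\mu_i+\mu)\Big(\sum_{j<i}y_j(\xi_j)+\frac{y_i(\xi_i)}2\Big),\qquad\nu=\frac{\mu(\mu_1-\mu_2)}8.$$

For $j<i$, the coefficient of $\xi_i\xi_j$ in $E$ is $-\mu(\mu_i-\mu)\gamma_i\gamma_j$. Its coefficient in $\nu Q(2\xi-\mathbf 1)$ is the opposite. Using $\xi_i^2=\xi_i$, we can therefore compute rationals $\alpha_0,\dots,\alpha_m$ such that

$$E(\xi)+\nu Q(2\xi-\mathbf 1)=\alpha_0+\sum_i\alpha_i\xi_i.\tag{6}$$

Set $e_i=-\alpha_i/\mu_i$. For a small rational $\delta>0$, put

$$\omega=\delta\sum_i\kappa_i+\delta^2\Big(\nu Q^*-\alpha_0+\mu\sum_ie_i\Big),\qquad h=\frac{\omega+\omega^2/2}{\mu}.$$

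All the coefficients defined so far have polynomial bit length. The constants in the $O(\cdot)$ terms below come from these coefficients and Taylor's formula for $\log(1+u)$ on $|u|\le1/2$. They are thus bounded by $2^{\operatorname{poly}}$, uniformly in $\xi$. A single choice $\delta=2^{-\operatorname{poly}}$ will meet every smallness requirement.

*The intervals.* We first describe unnormalised strengths. There are $L+1$ labels of precise strength $L$. For $1\le i\le m+1$, there is a block of two labels $a_i,b_i$, of strengths $L+i+x_i$ and $L+i$ respectively. For $i\le m$, we require

$$x_i\in[\delta y_i(1)+\delta^2e_i,\ \delta y_i(0)+\delta^2e_i].\tag{7}$$

Write $X_i=x_1+\dots+x_i$. Fix the total strength by requiring $X_{m+1}=h$, and let the interval of $x_{m+1}$ be the range of $h-X_m$ on the box (7). Dividing by the total strength gives coherent probability intervals, and $\Theta$ is parametrised by the whole box (7).

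For small $\delta$, this box contains zero and all $|x_i|<1/2$. The blocks are then strictly separated from each other and from the first $L+1$ labels. This gives the stated restriction on overlaps.

Let $\tau$ list, from worst to best, the first $L+1$ labels and then $a_1,b_1,\dots,a_{m+1},b_{m+1}$.

*The possible competitors.* By the swap rule and transitivity, if $\tau$ is dominated, then it is dominated by a ranking that starts with the first $L+1$ labels and keeps the blocks in order. The order of those first labels is immaterial. Such a ranking is specified by $\xi_1,\dots,\xi_{m+1}\in\{0,1\}$, where $\xi_i=1$ means that block $i$ is reversed.

Since $L(L+1)+2\sum_{j<i}(L+j)+(L+i)=(L+i)^2$, its ratio is

$$R=\prod_{i=1}^{m+1}\left(\frac{1+\mu_iX_i}{1+\mu_iX_{i-1}}\right)^{\xi_i}.$$

If $\xi_{m+1}=0$, then $R=1$ at $x_1=\dots=x_m=0$, so there is no dominance. We may therefore assume $\xi_{m+1}=1$, and write $\xi=(\xi_1,\dots,\xi_m)$. Then $\log R=\log(1+\mu h)+G_\xi(x)$, where

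$$G_\xi(x)=\sum_{i=1}^m\xi_i\log\frac{1+\mu_iX_i}{1+\mu_iX_{i-1}}-\log(1+\mu X_m).$$

*The worst strength vector.* On the box (7),

$$\frac{\partial G_\xi}{\partial x_i}=\xi_i\mu_i-\mu+O(\delta).$$

For small $\delta$, this derivative is positive when $\xi_i=1$ and negative when $\xi_i=0$. The minimum is therefore attained at $x_i=\delta y_i(\xi_i)+\delta^2e_i$.

Taylor expansion, together with $\xi_i\mu_i^2-\mu^2=(\xi_i\mu_i-\mu)(\xi_i\mu_i+\mu)$, gives

$$G_\xi(x)=\sum_{i=1}^m(\xi_i\mu_i-\mu)x_i\Big[1-(\xi_i\mu_i+\mu)\Big(X_{i-1}+\frac{x_i}2\Big)\Big]+O(\delta^3).$$

Substituting the minimiser and using (5) and (6), we obtain

$$\begin{aligned}\min G_\xi&=-\delta\sum_i\kappa_i+\delta^2\Big(\sum_i(\xi_i\mu_i-\mu)e_i+E(\xi)\Big)+O(\delta^3)\\&=-\omega+\delta^2\nu\big(Q^*-Q(2\xi-\mathbf 1)\big)+O(\delta^3).\end{aligned}$$

Finally, $\log(1+\mu h)=\omega+O(\delta^3)$, so

$$\min_\Theta\log R=\delta^2\nu\big(Q^*-Q(2\xi-\mathbf 1)\big)+O(\delta^3).$$

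Choose $\delta$ so that the error is smaller than $\delta^2\nu\Gamma$. By Lemma 4, the competitor dominates $\tau$ exactly when $Q(2\xi-\mathbf 1)<Q^*$. Hence $\tau$ is maximal exactly when the PARTITION instance has no solution. The construction has polynomially many labels and bounds of polynomial bit length, which completes the proof. ∎

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018. arXiv:1704.06969.

[2] L. Adam, A. Van Camp, S. Destercke, B. Quost. Inferring from an imprecise Plackett–Luce model: application to label ranking. *Fuzzy Sets and Systems*, 2024.

[3] T. Badics, E. Boros. Minimization of half-products. *Mathematics of Operations Research* 23 (1998), 649–660.

[4] T. Basu, S. Destercke, B. Quost. A robust Bayesian estimation approach for the imprecise Plackett–Luce model. *SMPS*, 2022.

[5] M. Bläser, S. Dutta, G. Jindal. Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704.

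[6] S. Chatterjee, P. Diaconis, G. B. Kim. Enumerative theory for the Tsetlin library. *Journal of Algebra* 655 (2024), 139–162. arXiv:2306.16521.

[7] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] D. S. Hochbaum, J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing* 23 (1994), 1179–1192.

[9] A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics* 10 (1960), 113–127.

[10] G. Jeronimo, D. Perrucci. On the minimum of a positive polynomial over the standard simplex. *Journal of Symbolic Computation* 45 (2010), 434–442. arXiv:0906.4377.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[12] R. D. Luce. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

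[13] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9 (1996), 113–119.

[14] R. L. Plackett. The analysis of permutations. *Applied Statistics* 24 (1975), 193–202.

[15] M. Schaefer, J. Cardinal, T. Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006.
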